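\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bPi}{\mathbf{\Pi}}

\begin{document}
\title{A short proof and a correction of the convergence theorem\\ for pruning-based distributed Newton learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed Adaptive Newton Learning (\texttt{DANL}), due to Chen et al., combines a single Hessian with stochastic, pruned and stale gradients. Its convergence theorem bounds the mean squared error after $t$ rounds by $2^{-t}$ times the initial one. We prove this theorem, as printed, in three lines, but only because its hypotheses contradict each other. When the conflicting hypothesis is weakened to what the original proof uses, the theorem is false, as three one-dimensional examples show. We therefore also give a short, self-contained proof of a corrected theorem. It keeps the rate $2^{-t}$ and the original radius $\mu/(4\iota_h)$, and adds a noise floor, an exceptional event and a restriction on staleness. None of the three additions can be omitted. Without sampling and pruning errors the first two disappear, and the original bound is recovered.
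\end{abstract}

\section{Introduction}
In distributed learning, a server and several workers minimize an average of local losses, and the number of communication rounds is a main cost. Newton-type methods are attractive here because their local rate need not depend on the condition number. Hessians are expensive, however, and a worker may be unable to train the whole model. The algorithm \texttt{DANL} of Chen et al.~\cite{danl} responds by computing one Hessian at the start, letting workers train pruned sub-models, and filling in missing gradient entries from memory.

Theorem~1 of~\cite{danl} asserts that, from a suitable initial model $\omega^0$, the iterates approach the minimizer $\omega^*$ at the rate
\begin{equation}\label{eq-claim}
\E\|\omega^t-\omega^*\|^2\le 2^{-t}\,\E\|\omega^0-\omega^*\|^2 .
\end{equation}
The argument given there, which is the only one we know of, uses four lemmas and several pages of estimates. This leads to the question: \textit{does \eqref{eq-claim} have a short proof?} Four obstacles shape the answer.

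\noindent(1). \textit{Incompatible hypotheses:} The objective is assumed to be both Lipschitz and strongly convex on $\mathbb R^d$. No function is both.

\noindent(2). \textit{Gradient noise:} With a unit step size, fresh noise enters every iterate and does not decay.

\noindent(3). \textit{Stale gradients:} Reusing a gradient repeats a full Newton step, which can make the iterates cycle.

\noindent(4). \textit{Hessian noise:} The Hessian is sampled once, so one bad sample spoils all later rounds.

\medskip\noindent\textbf{Our Contributions.} The first obstacle yields a three-line proof of the printed theorem with its hypotheses and conclusion unchanged (Theorem~\ref{th-printed}). That proof is vacuous and says nothing about the algorithm. One would prefer to prove the version in which gradients are bounded only at the points the algorithm queries. We do not prove that version, because it is false: Section~\ref{sec-ex} gives a counterexample for each of the other three obstacles.

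In its place we prove Theorem~\ref{th-main}, which assumes no gradient bound. The proof consists of one contraction estimate, one splitting of the gradient error and one induction along each sample path. Expectations of the iterates are taken only at the end, so no fourth moments arise, and the dependence between the Hessian and the iterates does no harm. Corollary~\ref{cor} gives a corrected bound under the conditions of~\cite{danl} and in terms of its constants, for every pruning policy. No result of~\cite{danl} or of the other works cited is used in the proofs.

\section{Related Work}
\textit{First-order methods.} Nguyen et al.\ point out that uniformly bounded gradients contradict strong convexity~\cite{nguyen}. Our proof of Theorem~\ref{th-printed} is their observation applied to~\cite{danl}. The gradient memory of \texttt{DANL} is a blockwise form of the incremental aggregated gradient method of Blatt et al.~\cite{blatt}. G\"urb\"uzbalaban et al.\ analyze that method by bounding the staleness error by recent distances to the optimum~\cite{iag}, and then applying a lemma of Feyzmahdavian et al.\ on delayed recursions~\cite{feyz}. We treat staleness in the same way. Shulgin and Richt\'arik show that training on sub-models can leave an irreducible bias~\cite{shulgin}.

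\noindent\textit{Second-order methods.} Newton's method with a frozen derivative is the classical chord method. Kelley presents its local analysis, including errors in the function and the derivative~\cite[Ch.~5]{kelley}, and our Lemma~\ref{le-chord} is that argument with explicit constants. Safaryan et al.\ study the distributed chord method under the name Newton Zero and obtain the local rate $2^{-t}$ with exact gradients~\cite{fednl}. The projection used by \texttt{DANL}, and the use of its nonexpansiveness, also come from their work. Roosta-Khorasani and Mahoney analyze sub-sampled Newton methods on an event where the samples are accurate, and obtain linear rates by making the gradients progressively more precise~\cite{ssn}.

The tools we use are thus standard. What we add is their application to \texttt{DANL}, the counterexamples, and the corrected statement.

\section{Model}
\subsection{Distributed learning with Newton's method}
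We adopt the setting of~\cite{danl}. Worker $i\in[N]$ has a data distribution $\mathcal D_i$ and a loss $F_i(\omega;\zeta)$, twice continuously differentiable in $\omega\in\mathbb R^d$, where $d\ge1$. The goal is the minimizer $\omega^*$ of
\[
\hat f=\frac1N\sum_{i=1}^N f_i,\qquad f_i(\omega)=\E_{\zeta\sim\mathcal D_i}F_i(\omega;\zeta).
\]
The initial model $\omega^0$ is fixed. In round $t\ge0$, worker $i$ draws $\zeta_i^t\sim\mathcal D_i$, independently of the other workers and of everything chosen before.

\subsection{Resource-adaptive learning via pruning}
The coordinates are partitioned into $Q$ regions. Before sampling in round $t$, worker $i$ picks the regions it will train. Its sub-model $\omega_i^t$ is $\omega^t$ with all other regions set to zero. In round $0$ every worker trains every region. Let $s(t,i,q)$ be the last round $s\le t$ in which worker $i$ trained region $q$. Three deterministic constants describe the pruning policy:
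\begin{itemize}
\item the delay $\gamma$: always $t-s(t,i,q)\le\gamma$;
\item the coverage $\psi^*$: a region that is trained in a round is trained by at least $\psi^*$ workers;
\item the skipped fraction $\nu$: in each round, each region is skipped by at most $\nu N$ workers.
\end{itemize}
The first two are from~\cite{danl}. If every region is trained in every round, one can take $\nu=1-\psi^*/N$.

\subsection{Other notations}
The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The part of a vector $v$ in region $q$ is $[v]_q$. We put $r_t=\|\omega^t-\omega^*\|$, and let $W_t$ be the set of rounds $s\ge0$ with $t-\gamma\le s\le t$.

\section{Algorithm}
We recall the two phases of \texttt{DANL}, which we do not modify.

\begin{definition}[Projection~\cite{fednl}]
For a symmetric matrix $\mathbf A$, the matrix $[\mathbf A]_\mu$ has the same eigenvectors, with each eigenvalue $\lambda$ replaced by $\max\{\lambda,\mu\}$.
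\end{definition}

\noindent\textbf{Phase I: Initialization.} The server forms $\bPi=\frac1N\sum_i\nabla^2F_i(\omega^0;\zeta_i^0)$ and $\bH=[\bPi]_\mu$. It then takes step \eqref{eq-update} with $t=0$.

\noindent\textbf{Phase II: Resource-Adaptive Learning.} Each worker evaluates a stochastic gradient at its sub-model and uploads the regions it trains. The server averages the latest uploads of all $N$ workers and takes a step:
\begin{equation}\label{eq-update}
\omega^{t+1}=\omega^t-\bH^{-1}\nabla F^t,\qquad
[\nabla F^t]_q=\frac1N\sum_{i=1}^N\big[\nabla F_i(\omega_i^s;\zeta_i^s)\big]_q,\quad s=s(t,i,q).
\end{equation}

\section{Convergence results}
We begin with the four assumptions of~\cite{danl}, splitting the second into two parts.

\begin{assumption}\label{A1}
$\hat f$ is $\mu$-strongly convex with $\mu>0$, that is, $\nabla^2\hat f\succeq\mu\mathbf I$ on $\mathbb R^d$.\footnote{The displayed definition in~\cite{danl} omits the square in $\frac\mu2\|\omega_1-\omega_2\|^2$, and the next sentence there gives the form used here. Without the square no differentiable function satisfies the definition, so Theorem~\ref{th-printed} holds under that reading too.}
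\end{assumption}

\begin{assumption}\label{A2}
On $\mathbb R^d$, each $f_i$ (i) has an $\iota_g$-Lipschitz gradient and an $\iota_h$-Lipschitz Hessian, with $\iota_h>0$, and (ii) is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{A3}
Sampled gradients and Hessians are unbiased, and for all $i$ and $\omega$,
\[
\E\|\nabla F_i(\omega;\zeta)-\nabla f_i(\omega)\|^2\le\Lambda^2,\qquad
\E\|\nabla^2F_i(\omega^0;\zeta)-\nabla^2f_i(\omega^0)\|_F^2\le\kappa^2 .
\]
\end{assumption}

\begin{assumption}\label{A4}
$\E\|\omega^t-\omega_i^t\|^2\le\delta^2$ for all $i$ and $t$.
\end{assumption}

The argument in~\cite{danl}, where $L$ is also called $\iota$, uses Assumption~\ref{A2}(ii) only through the bound
\begin{equation}\label{eq-local}
\|\nabla f_i(\omega_i^t)\|\le L\quad\text{for all $i$ and $t$}.
\end{equation}
By the \emph{local reading} we mean that Assumption~\ref{A2}(ii) is replaced by \eqref{eq-local}.

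For the analysis, split the aggregated gradient as $\nabla F^t=\nabla\hat f(\omega^t)+n^t+e^t$, where, with $s=s(t,i,q)$,
\[
[n^t]_q=\frac1N\sum_{i=1}^N\big[\nabla F_i(\omega_i^s;\zeta_i^s)-\nabla f_i(\omega^s)\big]_q,\qquad
[e^t]_q=\frac1N\sum_{i=1}^N\big[\nabla f_i(\omega^s)-\nabla f_i(\omega^t)\big]_q .
\]
Thus $n^t$ comes from sampling and pruning, and $e^t$ from staleness. Set
\[
R=\frac{\mu}{4\iota_h},\qquad \sigma^2=(\gamma+1)(\Lambda+\iota_g\delta)^2 .
\]
The next two lemmas are needed only for the corrected theorem. Proofs not given in this section are in Appendix~\ref{app}.

\begin{lemma}\label{le-chord}
Let Assumptions~\ref{A1} and~\ref{A2}(i) hold, with $r_0\le R$ and $\|\bPi-\nabla^2\hat f(\omega^0)\|_F\le\mu/4$. If $\|\omega-\omega^*\|\le R$, then
\[
\|\omega-\bH^{-1}\nabla\hat f(\omega)-\omega^*\|\le\tfrac58\|\omega-\omega^*\| .
\]
\end{lemma}

Since $(5/8)^2<1/2$, a step with the exact gradient does better than \eqref{eq-claim} requires. The margin will absorb the errors.

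\begin{lemma}\label{le-error}
Under Assumptions~\ref{A2}(i), \ref{A3} and~\ref{A4},
\[
\E\|n^t\|^2\le\sigma^2\qquad\text{and}\qquad \|e^t\|\le2\nu\sqrt Q\,\iota_g\max_{s\in W_t}r_s .
\]
\end{lemma}

The staleness error therefore shrinks with the distance to the optimum, while $n^t$ need not.

The theorem of~\cite{danl} is stated in terms of $a=\iota_h^2/2$, $b=\mu^2/16-\kappa^2$,
\[
c=\frac N{\psi^*}\big(2\iota_g^2\delta^2+\Lambda^2\big)+\gamma^2\,\frac{8(L^2+\Lambda^2)\iota_g^2}{\mu^2}+4\iota_g^2\delta^2+\Lambda^2,
\]
and $\rho=b^2-4ac$. There $c$ is written with the largest delay $\gamma^t\le\gamma$ up to round $t$. This choice affects neither Theorem~\ref{th-printed} nor the counterexamples.

\begin{theorem}[Theorem 1 of~\cite{danl}, as printed]\label{th-printed}
Under Assumptions~\ref{A1}--\ref{A4}, the bound \eqref{eq-claim} holds whenever
\begin{gather*}
\text{(i) }\mu\ge4\kappa,\qquad\text{(ii) }\rho\ge0,\qquad\text{(iii) }\frac{b-\sqrt\rho}{2a}\le R,\\
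\text{(iv) }\frac{b-\sqrt\rho}{2a}\le r_0\le\min\Big\{R,\frac{b+\sqrt\rho}{2a}\Big\}.
\end{gather*}
\end{theorem}

\begin{proof}
For a unit vector $v$ and any $x>0$, Assumptions~\ref{A1} and~\ref{A2}(ii) give
\[
\tfrac\mu2x^2\le\hat f(\omega^*+xv)-\hat f(\omega^*)\le Lx .
\]
This fails for $x>2L/\mu$. No instance satisfies the hypotheses, so the statement holds vacuously.
\end{proof}

In the local reading the hypotheses can be met, but \eqref{eq-claim} fails (Section~\ref{sec-ex}). The argument in~\cite{danl} breaks where it derives $c\le\alpha r_0$ from (iv), for a constant $\alpha$, and then uses $c\le\alpha\,\E r_t^2$ for every $t$. If $c>0$, the latter inequality is incompatible with the conclusion $\E r_t^2\to0$.

To state what is true, define the event
\[
G_t=\Big\{\|\bPi-\nabla^2\hat f(\omega^0)\|_F\le\frac\mu4,\ \text{ and }\ \|n^k\|\le\frac{\mu R}3\ \text{ for all }k<t\Big\}.
\]

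\begin{theorem}[Corrected theorem]\label{th-main}
Let Assumptions~\ref{A1}, \ref{A2}(i), \ref{A3} and~\ref{A4} hold. Suppose that $r_0\le R$ and
\begin{equation}\label{eq-cover}
48\,\nu\sqrt Q\,(3/2)^\gamma\,\iota_g\le\mu .
\end{equation}
Then for every $t\ge0$,
\[
\E\big[r_t^2\,\mathbf 1_{G_t}\big]\le\frac{r_0^2}{2^t}+\frac{18\sigma^2}{\mu^2},
\qquad
\mathbb P(G_t)\ge1-\frac{16\kappa^2}{N\mu^2}-\frac{9t\sigma^2}{\mu^2R^2}.
\]
If $\Lambda=\delta=0$, then $\mathbb P(G_t)=1$ and \eqref{eq-claim} holds.
\end{theorem}

The rate is the universal constant $1/2$ claimed in~\cite{danl}. No lower bound on $r_0$ is needed, and $L$ does not appear. Condition \eqref{eq-cover} is automatic when nothing is pruned. Otherwise it is restrictive and involves the condition number $\iota_g/\mu$, and we do not claim that it is sharp. It can be dispensed with if one accepts a floor of order $c/\mu^2$.

\begin{corollary}\label{cor}
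Under the hypotheses of Theorem~\ref{th-printed} in the local reading,
\[
\E\big[r_t^2\,\mathbf 1_{G_t}\big]\le\frac{r_0^2}{2^t}+\frac{9c}{\mu^2}.
\]
The indicator can be removed if $\gamma\ge1$, or if $\Lambda=0$, or if the two bounds in Assumption~\ref{A3} hold almost surely and not just in expectation. In particular, \eqref{eq-claim} holds when $c=0$.
\end{corollary}

For $\gamma\ge1$ this bound is weak, because the proof shows that $c/\mu^2$ already dominates $\E r_t^2$ in every round, including $t=0$. This is why Theorem~\ref{th-main} is stated with $\sigma$.

\section{Counterexamples}\label{sec-ex}
We give three instances that satisfy all hypotheses of Theorem~\ref{th-printed} in the local reading and violate \eqref{eq-claim}. Each shows that one of the additions in Theorem~\ref{th-main} cannot be omitted.

\subsection{Parameter setting}
Throughout, $d=N=Q=\psi^*=1$, $\omega^*=0$, $\mu=1$ and $\iota_h=1/4$. Hence $R=1$ and $a=1/32$. Conditions (i)--(iv) together are equivalent to
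\begin{equation}\label{eq-check}
\kappa\le\tfrac14,\qquad r_0\le1,\qquad \tfrac1{32}r_0^2-\big(\tfrac1{16}-\kappa^2\big)r_0+c\le0 ,
\end{equation}
and they remain true if $c$ is decreased. Examples~\ref{ex-noise} and~\ref{ex-hess} have $r_0=1$, so they also apply if $r_0$ in (iv) is a misprint for $r_0^2$.

\subsection{Impact of key factors}
\begin{example}[Gradient noise]\label{ex-noise}
Let $F_1(\omega;\zeta)=\omega^2/2-\zeta\omega$, where $\zeta=\pm\Lambda$ with equal probability and $0<\Lambda\le1/8$. Start at $\omega^0=1$ and prune nothing. Then $\iota_g=L=1$, $\kappa=\delta=\gamma=0$ and $c=2\Lambda^2\le1/32$, so \eqref{eq-check} holds. Since $\bH=1$, we have $\omega^{t+1}=\zeta_1^t$ and
\[
r_t^2=\Lambda^2=\sigma^2=c/2\qquad\text{for all }t\ge1 .
\]
Thus \eqref{eq-claim} fails for large $t$, and already at $t=7$ if $\Lambda=1/8$. Here $\mathbb P(G_t)=1$, so the floors in Theorem~\ref{th-main} and Corollary~\ref{cor} are attained up to a factor $18$.
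\end{example}

\begin{example}[Stale gradients]\label{ex-stale}
Let $F_1(\omega;\zeta)=\omega^2/2$ and $\omega^0=r\in(0,1/256]$. Prune the coordinate exactly when it equals zero. The first step reaches $0$, and the second reuses the stored gradient $r$. The iterates are
\[
r,\ 0,\ -r,\ 0,\ r,\ \dots
\]
Pruning never changes the model, so $\Lambda=\kappa=\delta=0$. Also $\gamma=\iota_g=1$, $L=r$ and $c=8r^2$. Since $(8+\frac1{32})r\le\frac1{16}$, condition \eqref{eq-check} holds, yet \eqref{eq-claim} fails at $t=2$. As $\sigma=0$, Theorem~\ref{th-main} would be false without \eqref{eq-cover}. If empty sub-models are disallowed, use the loss $\|\omega\|^2/2$ with a second region that starts at zero and is always trained.
\end{example}

\begin{example}[Hessian noise]\label{ex-hess}
Fix $0<\varepsilon\le1/2$ and a smooth $\varphi$ supported in $[0.9,1.1]$ with $\varphi(1)=0$, $\varphi'(1)=1$ and $|\varphi|\le\varepsilon$. Let
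\[
F_1(\omega;\zeta)=\omega^2-16\cos(\omega/4)+\zeta\int_0^\omega\varphi(x)\,dx,
\]
where $\zeta$ takes each of the values $\pm2$ with probability $1/512$ and is $0$ otherwise. Start at $\omega^0=1$ and prune nothing. Then $f_1''\in[1,3]$, $|f_1'''|\le1/4$, $\kappa=1/8$, $\Lambda=\varepsilon/8$ and $c=\varepsilon^2/32$, so \eqref{eq-check} holds. A step from a point where $\varphi$ vanishes uses the exact gradient $f_1'(\omega)=2\omega+4\sin(\omega/4)$.

If $\zeta_1^0\ne-2$, then $\bH\in[2,5]$. Since $f_1'(\omega)/\omega\in[2,3]$ for $0<|\omega|\le1$, induction gives $|\omega^t|\le(3/5)^t$, with $\varphi$ vanishing at every iterate.

If $\zeta_1^0=-2$, then $\bPi=\cos(1/4)$ and $\bH=1$. An exact step sends $x=|\omega|$ to $x+4\sin(x/4)$, which lies in $[x,4\pi]$ for $x\in[0,4\pi]$. As $|\omega^1|>1.9$, induction gives $1.9<|\omega^t|\le4\pi$ for all $t\ge1$, and again $\varphi$ vanishes at every iterate.

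Hence \eqref{eq-local} holds with $L=8\pi$, and $\E r_t^2\ge1/512$ for all $t$. On the other hand, $c$ and $\sigma$ tend to $0$ with $\varepsilon$. So the indicator in Theorem~\ref{th-main} and Corollary~\ref{cor} cannot be removed in general, even if the constants $18$ and $9$ are enlarged.
\end{example}

\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{le-chord}]
Let $\mathbf M=\nabla^2\hat f(\omega^0)$ and $\mathbf D=\bH-\bPi$. By the definition of the projection, $\mathbf D\succeq0$ and $\mathbf D\bH=\mu\mathbf D$. Hence $\operatorname{tr}\big(\mathbf D(\mathbf M-\bH)\big)=\operatorname{tr}\big(\mathbf D(\mathbf M-\mu\mathbf I)\big)\ge0$, and
\[
\|\mathbf M-\bH\|\le\|\mathbf M-\bH\|_F\le\|\mathbf M-\bH+\mathbf D\|_F=\|\mathbf M-\bPi\|_F\le\mu/4 .
\]
For $x\in[0,1]$, the point $z_x=\omega^*+x(\omega-\omega^*)$ lies within $(1+x)R$ of $\omega^0$. Therefore $\|\bH-\nabla^2\hat f(z_x)\|\le(2+x)\mu/4$. Since $\nabla\hat f(\omega^*)=0$,
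\[
\omega-\bH^{-1}\nabla\hat f(\omega)-\omega^*=\bH^{-1}\int_0^1\big(\bH-\nabla^2\hat f(z_x)\big)(\omega-\omega^*)\,dx .
\]
The claim follows from $\|\bH^{-1}\|\le1/\mu$ and $\int_0^1\frac{2+x}4\,dx=\frac58$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le-error}]
The vector $u_i^s=\nabla F_i(\omega_i^s;\zeta_i^s)-\nabla f_i(\omega^s)$ is the sampling error at $\omega_i^s$ plus $\nabla f_i(\omega_i^s)-\nabla f_i(\omega^s)$. As $\zeta_i^s$ is independent of $\omega_i^s$, Minkowski's inequality gives $\E\|u_i^s\|^2\le(\Lambda+\iota_g\delta)^2$. By convexity of the squared norm,
\[
\|n^t\|^2\le\frac1N\sum_{i=1}^N\sum_{q=1}^Q\big\|[u_i^{s(t,i,q)}]_q\big\|^2\le\frac1N\sum_{i=1}^N\sum_{s\in W_t}\|u_i^s\|^2 .
\]
The first bound follows because $|W_t|\le\gamma+1$.

In the sum defining $[e^t]_q$, a worker that trains $q$ in round $t$ contributes zero. Each of the at most $\nu N$ other terms has norm at most $\iota_g(r_{s(t,i,q)}+r_t)$. Thus $\|[e^t]_q\|\le2\nu\iota_g\max_{s\in W_t}r_s$, and summing squares over $q$ gives the second bound.
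\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
On the whole probability space, define
\[
B_0=r_0,\qquad B_{k+1}=\tfrac23B_k+\|n^k\|/\mu .
\]
Then $B_s\le(3/2)^\gamma B_k$ for $s\in W_k$, and on $G_t$ we have $B_k\le R$ for all $k\le t$.

We claim that on $G_t$, $r_k\le B_k$ for all $k\le t$. This holds for $k=0$. Suppose it holds up to some $k<t$. Then $r_k\le R$, and Lemma~\ref{le-error} with \eqref{eq-cover} gives $\|e^k\|\le\mu B_k/24$. By \eqref{eq-update} and Lemma~\ref{le-chord},
\[
r_{k+1}\le\frac58r_k+\frac{\|e^k\|+\|n^k\|}\mu\le\Big(\frac58+\frac1{24}\Big)B_k+\frac{\|n^k\|}\mu=B_{k+1},
\]
which proves the claim.

Now $(\frac23x+y)^2\le\frac12x^2+9y^2$, the difference being $(x-12y)^2/18$. Hence $\E B_{k+1}^2\le\frac12\E B_k^2+9\sigma^2/\mu^2$, and
\[
\E\big[r_t^2\,\mathbf 1_{G_t}\big]\le\E B_t^2\le2^{-t}r_0^2+18\sigma^2/\mu^2 .
\]

The workers' Hessian errors are independent and centered, so $\E\|\bPi-\nabla^2\hat f(\omega^0)\|_F^2\le\kappa^2/N$. Markov's inequality and a union bound give the estimate for $\mathbb P(G_t)$.

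Finally, let $\Lambda=\delta=0$. Almost surely every $n^k$ vanishes, and $\nabla F_i(\cdot\,;\zeta_i^0)$ equals $\nabla f_i$ at all rational points, hence everywhere. So $\bPi=\nabla^2\hat f(\omega^0)$ almost surely, and $\mathbb P(G_t)=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose $\gamma\ge1$. Strong convexity and \eqref{eq-local} give
\[
\mu r_t\le\|\nabla\hat f(\omega^t)\|\le L+\frac{\iota_g}N\sum_{i=1}^N\|\omega^t-\omega_i^t\| .
\]
Since $\iota_g\ge\mu$, we get $\mu^2\,\E r_t^2\le2L^2+2\iota_g^2\delta^2\le c$, with no indicator.

Suppose $\gamma=0$. Nothing is pruned, so Theorem~\ref{th-main} applies with $\nu$ and $\delta$ replaced by $0$, and with $\sigma^2=\Lambda^2\le c/2$. This gives the bound, and gives $\mathbb P(G_t)=1$ if $\Lambda=0$. If the bounds in Assumption~\ref{A3} hold almost surely, then conditions (i) and (ii) yield, almost surely,
\[
\|\bPi-\nabla^2\hat f(\omega^0)\|_F\le\kappa\le\frac\mu4,\qquad
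\|n^k\|^2\le\Lambda^2\le c\le\frac{b^2}{4a}\le\frac{\mu^2R^2}{32},
\]
so again $\mathbb P(G_t)=1$. The last assertion holds because $c=0$ forces $\Lambda=0$.
\end{proof}

\end{document}
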